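# Sharp worst-case cost of tuning parameter estimation in a misspecified normal model

Claude

*Autonomous unpublished manuscript*

**Abstract** With its optimal tuning parameter, a maximum penalized likelihood estimator can improve on the maximum likelihood estimator by order $n^{-2}$ in Kullback–Leibler risk, even under misspecification (Ueki and Fueda, *Annals of the Institute of Statistical Mathematics*, *62*, 413–438, 2010). We determine what this gain costs at other distributions. The working model is $N(\theta,I_p)$ with $p$ fixed, the penalty is a power of a seminorm, and the tuning parameter is any nonnegative statistic. A finite-sample inequality, with the best constant, bounds the bias by the worst-case excess risk. For a quadratic penalty, consistent estimation of a positive optimal tuning parameter at one distribution forces an asymptotic worst-case loss at least as large as the optimal gain, and we find the exact ratio. For powers of norms, we find the exact asymptotic trade-off between the gain, averaged over the prior defined by the penalty, and the worst-case loss. Two-component normal mixtures already enforce this trade-off if their separation may grow faster than $\log n$. For a quadratic penalty whose trace exceeds twice its largest eigenvalue, a gain at the model with vanishing loss over these mixtures is possible if and only if the permitted separation is $o(\log n)$.

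**Keywords** Direct plug-in method · Kullback–Leibler information · Limited translation · Lower bound · Model misspecification · Normal mixture · Ridge regression · Tuning parameter estimation

## 1 Introduction

A standard argument for penalization is that some amount of it improves on the maximum likelihood estimator (MLE). Hoerl and Kennard (1970) gave this argument for ridge regression. Ueki and Fueda (2010) developed it for the maximum penalized likelihood estimator (MPLE) in smooth models that need not contain the true distribution. They showed that a fixed tuning parameter $\lambda$ raises the mean expected log-likelihood by $(b\lambda-a\lambda^2/2)/n^2+o(n^{-2})$, for explicit $a$ and $b$. The optimum $\lambda_{\rm opt}=b/a$ thus gains $b^2/(2an^2)$. They also showed that a direct plug-in method (DPI), the generalized information criterion (GIC; Konishi and Kitagawa 1996) and cross-validation (CV; Stone 1974) estimate $\lambda_{\rm opt}$ consistently. Their comparison of the resulting estimators has a remainder $o_p(n^{-3/2})$, which is too coarse to show whether the gain survives the estimation of $\lambda$.

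When the error distribution is known, part of the gain can be kept at no cost. Under trace conditions, suitable shrinkage and ridge estimators dominate the MLE for normal errors (James and Stein 1961; Bock 1975; Casella 1980) and for spherically symmetric errors (Maruyama and Strawderman 2005). For an unrestricted distribution, Lam (2021) showed under smoothness conditions that regularization gives no first-order improvement. Gotoh et al. (2021) and Lam and Wang (2026) exhibit gains of order $n^{-2}$ at tuning parameters that depend on the unknown distribution, and Dæhlen et al. (2026) study the limiting behavior of tuned estimators. These results do not determine how much a data-driven choice must lose at some distributions in order to gain at others.

Maximizing an average gain subject to a bound on the worst loss is the restricted Bayes problem of Hodges and Lehmann (1952); see also Bickel (1984). Efron and Morris (1971) proposed limited translation rules as simple approximate solutions in the normal model. The constrained risk inequalities of Brown and Low (1996) and Duchi and Ruan (2018) give related bounds by comparing nearby distributions.

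We solve the second-order version of this problem for tuned estimators in the normal working model, when the loss is also controlled outside the model. A limited translation rule is then asymptotically optimal, including the constant. Our lower bounds cover all nonnegative tuning rules, among them rules that test the model first. They come from joining two *distant* distributions by their mixtures, along which the bias is a polynomial in the mixing weight.

Section 2 defines the gain and the worst-case loss. Section 3 gives the finite-sample inequality, and Sect. 4 derives the exact cost of estimating $\lambda_{\rm opt}$. Section 5 gives the trade-off between gain and loss. Section 6 locates the critical amount of misspecification, and Sect. 7 evaluates the formulas in an example. The proofs are in the Appendix.

## 2 Tuning rules and their worst-case loss

Let $X_1,\ldots,X_n$ be i.i.d. from a distribution $G$ on $\mathbb R^p$ with mean $\mu$ and finite covariance matrix $\Sigma$. The dimension $p$ is fixed, and $|\cdot|$ is the Euclidean norm. The working model is $N_\theta=N(\theta,I_p)$. The MLE is $\bar X$, and the expected log-likelihood is $\eta(\theta;G)=-|\theta-\mu|^2/2$ up to a constant.

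Let $\|\cdot\|$ be a nonzero seminorm, let $r\ge1$, and put

$$k(\theta)=\frac{\|\theta\|^r}{r},\qquad \rho=\max_{|v|=1}\|v\|,\qquad 
\hat\theta_\lambda=\operatorname*{argmin}_\theta\Big\{\frac n2|\bar X-\theta|^2+\lambda k(\theta)\Big\}.$$

We define $\hat\theta_\infty$ as the orthogonal projection of $\bar X$ onto the null space of the seminorm. A *tuning rule* is any measurable function $\hat\lambda(X_1,\ldots,X_n)\in[0,\infty]$. For a given rule write

$$\delta=\hat\theta_{\hat\lambda},\qquad H=n(\bar X-\delta),\qquad g(G)=E_G H,$$

so that $-g(G)/n$ is the bias of $\delta$. The *gain* of the rule is

$$\Delta_n(G)=n^2E_G\{\eta(\delta;G)-\eta(\bar X;G)\}=nE_G\{H^T(\bar X-\mu)\}-\tfrac12E_G|H|^2. \tag{1}$$

For $0\le M\le\infty$, consider the normal mixtures with separation at most $M$:

$$\mathcal G(M)=\{(1-w)N_{\theta_0}+wN_{\theta_1}:\ 0\le w\le1,\ |\theta_1-\theta_0|\le M\}.$$

The *worst-case loss* over this class is

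$$L_n(M)=\sup_{G\in\mathcal G(M)}\{-\Delta_n(G)\}_+ .$$

We write $L_n^*$ for the same supremum over all distributions with finite covariance. Thus $L_n(0)\le L_n(M)\le L_n^*$, and $L_n(0)$ refers to the correctly specified model.

The *quadratic case* is $k(\theta)=\theta^TD\theta/2$, where $D\neq0$ is positive semidefinite with largest eigenvalue $d$. Here $r=2$ and $\rho^2=d$, and the coefficients of Ueki and Fueda are

$$a=\mu^TD^2\mu,\qquad b=\operatorname{tr}(D\Sigma).$$

This case includes ridge and penalized spline regression with $n$ replicates $Y_\alpha$ of a fixed design $Z$ of full column rank. For the working model $N(Z\beta,I)$ and penalty $\beta^T\Omega\beta/2$, take $A=(Z^TZ)^{-1/2}$, $X_\alpha=AZ^TY_\alpha$, $\theta=A^{-1}\beta$ and $D=A\Omega A$.

## 3 A sharp bound on the amount of penalization

We first describe the rules that will attain the bounds. For $\lambda\in(0,\infty]$ and $c\ge0$, let $\delta$ minimize

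$$\frac n2|\bar X-\theta|^2+\Phi(\theta),\qquad \Phi(\theta)=\int_0^{\|\theta\|}\min(\lambda t^{r-1},c)\,dt. \tag{2}$$

This estimator is an MPLE. Its tuning parameter is $\hat\lambda=\min(\lambda,c/\|\delta\|^{r-1})$ if $\|\delta\|>0$, and $\hat\lambda=\infty$ otherwise. We call it the *capped rule* with parameters $(\lambda,c)$. It is a version of the limited translation rule of Efron and Morris (1971).

**Theorem 1** *Let $n\ge1$, $0\le L<\infty$ and $c=\sqrt{2L}/\rho$.*

*(i) If a tuning rule has $L_n(\infty)\le L$, then*

$$v^Tg(G)\le c\|v\|\quad\text{for all }v\in\mathbb R^p \tag{3}$$

*at every $G=N_\theta$. If $L_n^*\le L$, then (3) holds at every $G$ with finite covariance.*

*(ii) Every capped rule with parameters $(\lambda,c)$ has $L_n^*\le L$. For $\lambda=\infty$, it satisfies $\sup_\theta v^Tg(N_\theta)=c\|v\|$ for every $v$.*

For $p=1$, the bound at $N_\theta$ follows without mixtures from the information inequality argument of Hodges and Lehmann (1951). In higher dimensions no such bound holds within the model: for $D=I_p$ and $p\ge3$, the positive-part James–Stein estimator is a biased tuned MPLE with $L_n(0)=0$.

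### 3.1 Examples of the bound

*Example 1* In the quadratic case, (3) says that $g$ lies in the range of $D$ and that $d\,g^TD^+g\le2L$, where $D^+$ is the Moore–Penrose inverse. The extremal rule uses the square-root penalty $c(\theta^TD\theta)^{1/2}$.

*Example 2* For the Lasso penalty, $\rho=\sqrt p$. A bias $t/n$ in a single coordinate, at a single distribution, therefore forces $L_n^*\ge pt^2/2$. The factor $p$ is due to tuning. Shifting one coordinate of $\bar X$ by $t/n$, which is not a tuning rule, produces the same bias with loss $t^2/2$ at every $G$.

## 4 Cost of estimating the optimal tuning parameter

Ueki and Fueda regard tuning as point estimation of $\lambda_{\rm opt}$. The next result gives the exact cost of succeeding at just one distribution.

**Theorem 2** *Let $G$ have finite covariance and $\|\mu\|>0$, and let $0<\lambda_0<\infty$. If a sequence of tuning rules satisfies $\hat\lambda\to\lambda_0$ in probability under $G$, then*

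$$\liminf_{n\to\infty}L_n^*\ \ge\ \tfrac12\rho^2\lambda_0^2\|\mu\|^{2r-2}. \tag{4}$$

*Some such sequence attains equality. In the quadratic case with $b>0$ and $\lambda_0=\lambda_{\rm opt}=b/a$, the right-hand side equals*

$$\frac{d\,\mu^TD\mu}{\mu^TD^2\mu}\times\frac{b^2}{2a}. \tag{5}$$

The second factor in (5) is the optimal gain. The first is at least one, and it can be as large as the ratio of $d$ to the smallest positive eigenvalue of $D$.

At $G=N_{t\theta}$ with $D\theta\ne0$, (5) tends to infinity as $t\to0$. Hence $L_n^*\to\infty$ for every sequence of rules that is consistent for $\lambda_{\rm opt}$ at all $N_\theta$ with $D\theta\neq0$. This is the consistency that Ueki and Fueda establish for DPI, GIC and CV. No modification of these methods that keeps it can have bounded worst-case loss.

## 5 Largest gain for a given worst-case loss

In this section $\|\cdot\|$ is a norm. Fix $0<\lambda<\infty$, and let $\pi_\lambda\propto\exp(-\lambda k)$ be the prior density defined by the penalty. For $\theta\sim\pi_\lambda$, put

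$$S=\lambda\|\theta\|^{r-1},\qquad \Gamma=\tfrac12E|\lambda\nabla k(\theta)|^2 .$$

No rule has an average gain above $\Gamma$; see (14) below. The following theorem gives the fraction of $\Gamma$ that is compatible with a worst-case loss $L$.

**Theorem 3** *Let $\|\cdot\|$ be a norm, $0\le L<\infty$ and $c=\sqrt{2L}/\rho$. Suppose that $M_n/\log n\to\infty$. Every sequence of tuning rules with $\limsup L_n(M_n)\le L$ satisfies*

$$\limsup_{n\to\infty}\int\Delta_n(N_\theta)\pi_\lambda(\theta)\,d\theta\ \le\ \Gamma\left\{1-\frac{E(S-c)_+^2}{ES^2}\right\}. \tag{6}$$

*The capped rule with parameters $(\lambda,c)$ has $L_n^*\le L$ for every $n$, and its average gain converges to the right-hand side.*

Protection against these two-component mixtures therefore costs asymptotically as much as protection against all distributions.

In the quadratic case with $D$ positive definite, $\Gamma=\lambda\operatorname{tr}(D)/2$ and $S=\sqrt\lambda\,\chi_p$, where $\chi_p^2$ is chi-squared with $p$ degrees of freedom. The attainable fraction of $\Gamma$ is then

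$$1-\frac1pE\left(\chi_p-\sqrt{\frac{\operatorname{tr}D}{d}\cdot\frac L\Gamma}\right)_+^2 . \tag{7}$$

## 6 Critical separation of the mixture components

We now show, in the quadratic case, that the order $\log n$ is the true threshold. Below it, a plug-in rule can be protected at no asymptotic cost, by switching it off slowly as the sample shows overdispersion.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1/8]$ and equal to $0$ on $[-1/16,\infty)$. Put $\zeta_n(t)=\zeta(\log t/\log n)$ for $t>0$, and $\zeta_n(t)=1$ for $t\le0$. Given a function $\Lambda\ge0$, define

$$\hat\lambda=\zeta_n(\hat V)\Lambda(\bar X),\qquad \hat V=\frac1n\sum_{\alpha=1}^n|X_\alpha-\bar X|^2-p. \tag{8}$$

Like DPI, this rule requires no numerical search.

**Theorem 4** *Consider the quadratic case.*

*(i) Suppose that $M_n=o(\log n)$. Let $\Lambda\ge0$ be bounded and measurable, and let $f(\theta)=\Lambda(\theta)D\theta$ be bounded, with bounded continuous first and second derivatives. Put $\gamma=\operatorname{div}f-|f|^2/2$. Then the rule (8) satisfies*

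$$\sup_\theta|\Delta_n(N_\theta)-\gamma(\theta)|\to0,\qquad L_n(M_n)\to\sup_\theta\{-\gamma(\theta)\}_+ .$$

*(ii) Suppose that $\liminf M_n/\log n>0$. Every sequence of tuning rules with $L_n(M_n)\to0$ satisfies $\int_B|\Delta_n(N_\theta)|\,d\theta\to0$ for every ball $B$.*

*(iii) Suppose that $\operatorname{tr}D>2d$. A sequence of tuning rules with $L_n(M_n)\to0$ and $\liminf\int_B\Delta_n(N_\theta)\,d\theta>0$ for some ball $B$ exists if and only if $M_n=o(\log n)$.*

For example, let $D=I_p$ with $p\ge3$, and take $\Lambda(\theta)=(p-2)/(\epsilon+|\theta|^2)$. Then $\gamma\ge(p-2)^2/\{2(\epsilon+|\theta|^2)\}$, and the $\pi_\lambda$-average of this lower bound tends to $(1-2/p)\Gamma$ as $\epsilon\downarrow0$. With vanishing worst-case loss, any fraction of $\Gamma$ below $1-2/p$ is thus attainable when $M_n/\log n\to0$. No positive fraction is attainable when $M_n/\log n\to\infty$.

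## 7 Numerical example

Take the quadratic polynomial regression with ridge penalty in Example 1 of Ueki and Fueda (2010), and replicate its equally spaced design on $[-1,1]$ as in Sect. 2. In the limit of a fine grid, $D$ is proportional to a matrix with eigenvalues $12.61$, $3$ and $0.89$. At their parameter $\beta=(-3/4,1,1)^T$, the first factor in (5) is $1.53$. Its maximum over $\beta$ is $14.1$.

Table 1 evaluates (7) for this design. It uses $E(\chi_3-x)_+^2=2\{(3+x^2)P(Z>x)-x\phi(x)\}$, where $Z$ is standard normal with density $\phi$.

**Table 1** Largest asymptotic fraction of $\Gamma$ for a given worst-case loss

| $L/\Gamma$ | 0 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| Fraction | 0 | 0.12 | 0.34 | 0.80 |

## 8 Concluding remarks

The optimal gain from penalization is calculated at one distribution at a time. In the normal working model, Theorems 1–3 give the exact loss that pursuing it entails elsewhere, and capping the tuning parameter attains the bounds. For quadratic penalties with $\operatorname{tr}D>2d$, Theorem 4 identifies the mixture classes over which a gain can be free.

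Our loss is the absolute difference in Kullback–Leibler risk, as in Ueki and Fueda (2010). It is not divided by the risk of the MLE, which grows with the separation. We have not treated that relative criterion, negative tuning parameters or other working models. The trade-off for $L>0$ when $M_n/\log n$ has a finite positive limit also remains open.

## Appendix A: Proofs

### Preparations and useful results

The subdifferential $\partial\|x\|$ consists of the vectors $z$ with $z^Tx=\|x\|$ and $z^Tv\le\|v\|$ for all $v$. Each of them has $|z|\le\rho$. If $\hat\lambda<\infty$, the optimality condition is

$$H=\hat\lambda\|\delta\|^{r-1}z,\qquad z\in\partial\|\delta\|, \tag{9}$$

with $0^0=1$. If $\hat\lambda=\infty$, then $\|\delta\|=H^T\delta=0$. In both cases,

$$H^T\delta\ge0,\qquad \|\delta\|H^Tv\le\|v\|H^T\delta\quad\text{for all }v. \tag{10}$$

The first inequality gives $|H|\le n|\bar X|$ and $|\delta|\le|\bar X|$, which justifies the differentiations of expectations below. The second, together with $|\delta-x|\le|H|/n+|\bar X-x|$, gives

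$$\|x\|H^Tv-\|v\|H^Tx\le2\rho|v|\,|H|\big(|H|/n+|\bar X-x|\big)\quad\text{for all }x,v. \tag{11}$$

We say that $y$ is *aligned* with $x$ if $\|x\|y^Tv\le\|v\|y^Tx$ for all $v$. When $\|x\|>0$, this means that $y=sz$ with $s=y^Tx/\|x\|\ge0$ and $z\in\partial\|x\|$.

A *test density* $\psi$ is a smooth probability density with compact support. Its Fisher information $I_\psi=\int|\nabla\psi|^2/\psi$ is finite, because $|\nabla\psi|^2\le C\psi$ for a nonnegative function with bounded Hessian.

Let $dG_\theta(x)\propto e^{\theta^Tx}dG_0(x)$, $\theta\in\mathbb R^p$, be an exponential family, for example $N_\theta$. Write $g(\theta)=g(G_\theta)$ and $Q(\theta)=E_{G_\theta}|H|^2$. Differentiating $g$ and using (1), we obtain

$$\Delta_n(G_\theta)=\operatorname{div}g(\theta)-\tfrac12Q(\theta),\qquad Q\ge|g|^2. \tag{12}$$

This is the identity behind the classical information inequality arguments; compare also Stein (1981). Suppose that $\Delta_n(G_\theta)\ge-L$ for all $\theta$. Integration by parts and the Cauchy–Schwarz inequality give $\frac12\int\psi Q\le L+(I_\psi\int\psi Q)^{1/2}$, and so

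$$\int\psi Q\le4(L+I_\psi). \tag{13}$$

Put $\kappa_n=4+8\log n$. For a test density $\psi$, put $\bar g(\theta)=\int g(N_{\theta+t})\psi(t)\,dt$. The first lemma says that a bound on the loss over mixtures makes $g$ almost monotone.

**Lemma 1** *(i) If $L_n(M)\le L$ and $|\theta_1-\theta_0|\le M$, then*

$$\{\bar g(\theta_1)-\bar g(\theta_0)\}^T(\theta_1-\theta_0)\ge-\kappa_n(L+I_\psi/2).$$

*(ii) Let $G_0,G_1$ have means $\mu_0,\mu_1$ and covariance matrices of trace at most $T$. If $L_n^*\le L$, then*

$$\{g(G_1)-g(G_0)\}^T(\mu_1-\mu_0)\ge-\kappa_n(L+nT/2).$$

**Lemma 2** *Consider tuning rules indexed by $i$, with sample sizes $n_i$ that need not diverge. Suppose that $M_i/\kappa_{n_i}\to\infty$ and $\limsup_i L_{n_i}(M_i)\le L<\infty$. Then, for every test density $\psi$ and every $v$,*

$$\limsup_i\int v^Tg_i(N_\theta)\psi(\theta)\,d\theta\le\sqrt{2L}\,\|v\|/\rho .$$

The lemmas are proved after the theorems.

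### Proof of Theorem 1

(i) Apply Lemma 2 with the rule and $n$ fixed, and with $M_i\to\infty$. Since $\psi$ is arbitrary and $\theta\mapsto g(N_\theta)$ is continuous, (3) holds at every $N_\theta$. In particular, $|g(N_\theta)|\le c\rho$.

For general $G$, use Lemma 1(ii) with $G_0=G$ and $G_1=N_{Rv}$. Dividing by $R$ and letting $R\to\infty$ gives

$$v^Tg(G)\le\liminf_{R\to\infty}v^Tg(N_{Rv})\le c\|v\|.$$

(ii) For the capped rule, $H$ and $\delta$ are functions of $\bar X$, and $H(x)\in\partial\Phi\{\delta(x)\}$. The function $\Phi$ is convex and $c\rho$-Lipschitz. Hence $|H|\le c\rho$, and

$$\{H(x)-H(x')\}^T(x-x')=\{H(x)-H(x')\}^T\{\delta(x)-\delta(x')\}+\frac{|H(x)-H(x')|^2}{n}\ge0 .$$

Taking $x=\bar X$ and $x'=\mu$ shows that the first term on the right of (1) is nonnegative. Therefore $\Delta_n(G)\ge-c^2\rho^2/2=-L$.

If $\lambda=\infty$, then $H^T\delta=c\|\delta\|$. Under $N_{Rv}$ we have $\delta/R\to v$ in $L^1$ as $R\to\infty$. Since $H$ is bounded, $v^Tg(N_{Rv})\to c\|v\|$. ∎

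### Proof of Theorem 2

By (9) and $|\delta|\le|\bar X|$, we have $H=O_p(1)$. Hence $\delta\to\mu$ and $H^T\mu\to\lambda_0\|\mu\|^r$ in probability.

We next control the negative part of $H^T\mu$. Taking $v=H$ in (10) gives $H^T\delta\ge|H|\|\delta\|/\rho$. Also,

$$H^T(\bar X-\delta)=|H||\bar X-\delta|\ge|H|\|\bar X-\delta\|/\rho .$$

Adding these inequalities yields $H^T\bar X\ge|H|\|\bar X\|/\rho$, and therefore

$$H^T\mu\ge|H|\big(\|\mu\|/\rho-2|\bar X-\mu|\big).$$

So $H^T\mu$ can be negative only on the event $|\bar X-\mu|>\|\mu\|/(2\rho)$, whose probability tends to zero. On that event, $|H^T\mu|\le n|\bar X||\mu|\le Cn|\bar X-\mu|^2$. The variables $n|\bar X-\mu|^2$ are uniformly integrable, since they converge in law to a limit with the same mean. Thus the negative part of $H^T\mu$ tends to zero in $L^1$.

Fatou's lemma now gives $\liminf\mu^Tg(G)\ge\lambda_0\|\mu\|^r$. Inequality (3) with $v=\mu$ proves (4).

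The capped rule with parameters $(\lambda_0,\lambda_0\|\mu\|^{r-1})$ has bounded $H$, so $\delta\to\mu$ and $\hat\lambda\to\lambda_0$ in probability. It attains (4) by Theorem 1(ii). Substituting $\rho^2=d$, $r=2$ and $\lambda_0=b/a$ gives (5). ∎

### Proof of Theorem 3

Write $\pi=\pi_\lambda$ and $z(\theta)=\nabla\|\theta\|$, which exists almost everywhere. Then $-\nabla\log\pi=Sz$. Let $g_n,Q_n$ be the functions in (12) for the family $N_\theta$. For each $n$, they and $\operatorname{div}g_n$ grow at most polynomially. Integration by parts therefore gives

$$\int\Delta_n(N_\theta)\pi=\int\big(Sz^Tg_n-\tfrac12Q_n\big)\pi\le\int\big(Sz^Tg_n-\tfrac12|g_n|^2\big)\pi\le\Gamma. \tag{14}$$

The left side is at least $-L-o(1)$, so $\int Q_n\pi$ is bounded, as in (13). Choose a subsequence along which the left side tends to its upper limit and $g_n$ converges weakly in $L^2(\pi)$ to some $g_\infty$.

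By (11), for each $v$,

$$\|\theta\|g_n^Tv-\|v\|g_n^T\theta\le2\rho|v|\{Q_n/n+(pQ_n/n)^{1/2}\},$$

and the right side tends to zero in $L^1(\pi)$. Using a countable dense set of $v$, we see that $g_\infty(\theta)$ is aligned with $\theta$ almost everywhere. Thus $g_\infty=sz$ for a function $s\ge0$. Lemma 2 similarly gives $v^Tg_\infty(\theta)\le c\|v\|$ for all $v$, at almost every $\theta$. Taking $v=\theta$ shows that $s\le c$.

By weak lower semicontinuity of the norm, the upper limit in (6) is at most

$$\int|z|^2\big(sS-\tfrac12s^2\big)\pi\le\tfrac12\int|z|^2\{S^2-(S-c)_+^2\}\pi . \tag{15}$$

Under $\pi$, the variables $\|\theta\|$ and $\theta/\|\theta\|$ are independent, and $z$ depends only on the latter. Since $\Gamma=\frac12E|z|^2ES^2$, the right side of (15) is that of (6).

For the capped rule, $H\in\partial\Phi(\delta)$ is bounded, and $\delta\to\theta$ in probability under $N_\theta$. The subdifferential of a finite convex function is continuous at its points of differentiability (Rockafellar 1970, Sects. 24 and 25). Hence, for almost every $\theta$, $H\to\min(S,c)z(\theta)$ in probability. Dominated convergence in the equality in (14) shows that the average gain tends to the right side of (15). The bound on $L_n^*$ is Theorem 1(ii). ∎

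### Proof of Theorem 4

(i) All estimates are uniform over $G\in\mathcal G(M_n)$, and we may assume $M_n\le\log n$. Write $Y_\alpha=X_\alpha-\mu=\xi_\alpha+\varepsilon_\alpha$. Here $\varepsilon_\alpha$ is standard normal and independent of $\xi_\alpha$, while $E\xi_\alpha=0$ and $|\xi_\alpha|\le M_n$. With $V=E|\xi_1|^2$,

$$\Sigma=I_p+E\xi_1\xi_1^T,\qquad \big|E(|Y_1|^2Y_1)\big|=\big|E(|\xi_1|^2\xi_1)\big|\le M_nV. \tag{16}$$

Put $U=n^{-1}\sum_\alpha(|Y_\alpha|^2-p-V)$, so that $\hat V-V=U-|\bar Y|^2$. For each fixed $q$, the $L^q$ norms of $U$ and $\bar Y$ are $O(n^{-1/2}\log^2n)$. The switch satisfies

$$|t\zeta_n'(t)|\le\frac C{\log n},\qquad|\zeta_n'|\le Cn^{1/8},\qquad|\zeta_n''|\le Cn^{1/4},\qquad V\zeta_n(V)\le n^{-1/16}. \tag{17}$$

Because $\Lambda$ and $f$ are bounded,

$$H=(I_p+\hat\lambda D/n)^{-1}\zeta_n(\hat V)f(\bar X)=\zeta_n(\hat V)f(\bar X)+O(n^{-1}).$$

Let $f'$ denote the Jacobian matrix of $f$. Taylor's theorem and (17) give

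$$H=\zeta_n(V)f(\mu)+\zeta_n'(V)f(\mu)U+\zeta_n(V)f'(\mu)\bar Y+R_n,$$

where $R_n$ has $L^2$ norm $O(n^{-3/4}\log^4n)$. In particular, $nE|R_n||\bar Y|\to0$ and $H-\zeta_n(V)f(\mu)\to0$ in $L^2$. Substitution into (1) yields

$$\Delta_n(G)=\zeta_n'(V)f(\mu)^TE(|Y_1|^2Y_1)+\zeta_n(V)\operatorname{tr}\{f'(\mu)\Sigma\}-\tfrac12\zeta_n(V)^2|f(\mu)|^2+o(1).$$

By (16) and (17), the first term is $O(M_n/\log n)$, and replacing $\Sigma$ by $I_p$ changes the second by $O(n^{-1/16})$. Hence

$$\Delta_n(G)=\zeta_n(V)\operatorname{div}f(\mu)-\tfrac12\zeta_n(V)^2|f(\mu)|^2+o(1)\ge\zeta_n(V)\gamma(\mu)+o(1).$$

At $G=N_\theta$ we have $V=0$ and $\zeta_n(V)=1$. Both assertions follow.

(ii) By reducing the class, we may take $M=M_n=\tau\log n$ for a constant $\tau>0$. Let $u$ be a unit vector with $Du=du$, and fix $h>4/\tau$. Consider

$$G_\theta=(1-w)N_\theta+wN_{\theta+Mu},\qquad \frac w{1-w}=e^{M(u^T\theta-h)} .$$

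This is an exponential family inside $\mathcal G(M)$. Indeed, its density is proportional to $e^{\theta^Tx}\{\phi(x)+e^{-Mh}\phi(x-Mu)\}$, where $\phi$ is the density of $N_0$.

By (13), the functions $g_n(\theta)=g(G_\theta)$ are locally bounded in $L^2$. Let $g_\infty$ be any subsequential local weak limit. By (12) and $L_n(M)\to0$,

$$-\int g_\infty^T\nabla\psi\ge\tfrac12\int\psi|g_\infty|^2 \tag{18}$$

for all smooth, compactly supported $\psi\ge0$.

The mean of $G_\theta$ is $\mu=\theta+wMu$. Its direction $\mu/|\mu|$ tends to $\theta/|\theta|$ if $0<u^T\theta<h$, and to $u$ if $u^T\theta>h$. Take expectations in (11) with $x=\mu$, and divide by $|\mu|\ge u^T\theta$. By (13) and $E|\bar X-\mu|^2\le(p+M^2)/n$, the right side tends to zero locally in $L^1$ on $\{u^T\theta>0\}$. So $g_\infty$ is aligned almost everywhere with the limiting direction. That is,

$$g_\infty=\ell(\theta)D\theta\ \text{ on }\{0<u^T\theta<h\},\qquad g_\infty=\sigma(\theta)u\ \text{ on }\{u^T\theta>h\},$$

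with $\ell,\sigma\ge0$.

Let $\psi$ be a test density supported in $\{u^T\theta>h\}$, and put $m(t)=\int\psi(\theta-tu)\sigma(\theta)\,d\theta$ for $t\ge0$. By (18) and Jensen's inequality, $m'\ge m^2/2$. If $m(0)>0$, then $m$ would blow up in finite time. Hence $\sigma=0$ almost everywhere.

Extend $\ell$ by zero to $\{u^T\theta\ge h\}$. Let $\psi$ be a test density supported in $\{u^T\theta>0\}$, and put $\psi_t(\theta)=\psi(e^{-tD}\theta)$. Since $\partial_t\psi_t=-(D\theta)^T\nabla\psi_t$, inequality (18) shows that $\int\psi_t\ell$ is nondecreasing in $t$. This integral vanishes for large $t$, because $u^Te^{tD}\theta=e^{td}u^T\theta$. Hence $\ell=0$ almost everywhere, and $g_n\to0$ locally weakly on $\{u^T\theta>0\}$.

On $\{u^T\theta<h-4/\tau\}$ we have $w\le n^{-4}$. Conditioning on the component labels and using $|H|\le n|\bar X|$ gives

$$|g(G_\theta)-g(N_\theta)|\le2n^2w\,(|\theta|+M+\sqrt p)\to0,$$

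locally uniformly there. The number $h$ can be arbitrarily large, $u$ can be replaced by $-u$, and $g(N_\theta)$ is locally bounded in $L^2$ by (13). Therefore $g(N_\theta)\to0$ locally weakly on $\mathbb R^p$.

By (12), $\limsup\int\psi(\theta)\Delta_n(N_\theta)\,d\theta\le0$ for every test density. Since $\Delta_n(N_\theta)\ge-L_n(M)\to0$, the assertion follows.

(iii) If $M_n$ is not $o(\log n)$, apply the proof of (ii) along a subsequence. If $M_n=o(\log n)$, apply (i) with

$$\Lambda=c_0/W,\qquad W(\theta)=\epsilon+\theta^TD\theta,\qquad c_0=(\operatorname{tr}D-2d)/d,$$

for any $\epsilon>0$. The boundedness conditions hold. Since $|D\theta|^2\le dW$,

$$\gamma=\frac{c_0\operatorname{tr}D}{W}-\Big(2c_0+\frac{c_0^2}2\Big)\frac{|D\theta|^2}{W^2}\ge\frac{(\operatorname{tr}D-2d)^2}{2dW}>0. \qquad ∎$$

### Proof of Lemma 1

We first prove a fact about polynomials. If $P$ has degree at most $n$, $A\ge0$, and $w(1-w)P'(w)\ge-A$ on $(0,1)$, then

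$$P(1)-P(0)\ge-\kappa_nA. \tag{19}$$

Let $q$ be the Legendre polynomial of degree $n$ on $[0,1]$, normalized by $q(0)=1$. We use the following standard facts (Szegő 1975). On $[0,1]$, $|q|\le1$ and $|q'|\le n(n+1)$. The zeros $w_j$ of $q$ lie in $(0,1)$. Gauss quadrature at these zeros has positive weights $\omega_j$, is symmetric about $1/2$, and is exact for degrees up to $2n-1$.

The polynomial $\{1-q(w)\}/w$ equals $1/w_j$ at $w_j$. Therefore

$$\sum_j\frac{\omega_j}{w_j(1-w_j)}=2\int_0^1\frac{1-q(w)}w\,dw\le2\int_0^1\min\Big\{n(n+1),\frac2w\Big\}dw\le\kappa_n .$$

Now (19) follows from $P(1)-P(0)=\sum_j\omega_jP'(w_j)$.

For (ii), let $G_w=(1-w)G_0+wG_1$. Generate the sample as $X_\alpha=\mu_{B_\alpha}+\varepsilon_\alpha$, where the labels $B_\alpha$ are Bernoulli$(w)$ and $E(\varepsilon_\alpha\mid B_\alpha)=0$. Conditioning on the labels shows that $P(w)=g(G_w)^T(\mu_1-\mu_0)$ is a polynomial of degree at most $n$, and that

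$$w(1-w)P'(w)=E\Big\{H^T(\mu_1-\mu_0)\sum_\alpha(B_\alpha-w)\Big\}.$$

Thus (1) becomes

$$\Delta_n(G_w)=w(1-w)P'(w)+E\Big(H^T\sum_\alpha\varepsilon_\alpha-\tfrac12|H|^2\Big). \tag{20}$$

The last term is at most $\frac12E|\sum_\alpha\varepsilon_\alpha|^2\le nT/2$. So (19) applies with $A=L+nT/2$.

For (i), use (20) with $G_0=N_{\theta_0+t}$ and $G_1=N_{\theta_1+t}$. Given the labels, $\sum_\alpha\varepsilon_\alpha$ is the score for $t$. The last term of (20) is therefore at most $\operatorname{div}_tg(G_w)-|g(G_w)|^2/2$. The integral of this bound against $\psi(t)$ is

$$-\int g(G_w)^T\nabla\psi-\tfrac12\int\psi|g(G_w)|^2\le I_\psi/2 .$$

Apply (19) to the $\psi$-average of $P$, with $A=L+I_\psi/2$. ∎

### Proof of Lemma 2

We drop the index $i$, and all limits are as $i\to\infty$. We may assume that $M$ is finite. Put $\bar Q(\theta)=\int E_{N_{\theta+t}}|H|^2\psi(t)\,dt$. By (12) and (13), there is a constant $K$ such that, for large $i$ and uniformly in $\theta$,

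$$|\bar g|^2\le\bar Q\le K,\qquad \operatorname{div}\bar g-\tfrac12\bar Q\ge-L-o(1). \tag{21}$$

We must bound $\limsup v^T\bar g(0)$. Since $\bar g$ is bounded, it suffices to treat the dense set of $v$ with $\|v\|>0$. Pass to a subsequence along which the upper limit is attained. We compare $\bar g$ along a chain of increasingly distant points whose directions turn slowly away from $v$.

Choose $e$ with $|e|=1$ and $\|e\|=\rho$. At least one of the segments $[v,e]$ and $[v,-e]$ avoids the null space of the seminorm. Otherwise $v+te$ and $v-t'e$ would both be null for some $t,t'>0$, and so would $e$. Changing the sign of $e$ if necessary, we have $\|x\|\ge\nu>0$ on $[v,e]$.

Fix an integer $m\ge1$. For $j=0,\ldots,m$, put

$$v_j=v+\frac jm(e-v),\qquad R_j=\kappa_n(M/\kappa_n)^{(j+1)/(m+2)} .$$

In the list $\kappa_n,R_0,\ldots,R_m,M$, the ratio of each term to the next tends to zero. Set $\theta_{-1}=0$, and $\theta_j=R_jv_j$ for $0\le j<m$.

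To choose the last point, note that the average of $\operatorname{div}\bar g$ over a ball of radius $R$ is at most $p\sqrt K/R$, by the divergence theorem. By (21), there is therefore a point $\theta_m$ within $\sqrt{R_m}$ of $R_me$ such that $\bar Q(\theta_m)\le2L+o(1)$.

Pass to a further subsequence along which $\bar g(\theta_j)\to y_j$ for $j=-1,\ldots,m$. Then $|y_m|\le\sqrt{2L}$. Eventually $|\theta_j-\theta_{j-1}|\le M$, so Lemma 1(i) applies to consecutive points. Dividing by $R_j$ and passing to the limit gives

$$y_j^Tv_j\ge y_{j-1}^Tv_j,\qquad j=0,\ldots,m. \tag{22}$$

Next take $x=\theta_j$ in (11), for $j\ge0$. Take expectations under $N_{\theta_j+t}$ and average over $t\sim\psi$. The right side stays bounded, by (21). Dividing by $R_j$ shows that $y_j$ is aligned with $v_j$. Hence

$$y_j=s_jz_j,\qquad z_j\in\partial\|v_j\|,\qquad 0\le s_j\le s^*=\sqrt K\max(|v|,1)/\nu .$$

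For $j\ge1$, put $\beta_j=(z_j-z_{j-1})^Tv_j\ge0$. Then (22) reads $s_j\|v_j\|\ge s_{j-1}(\|v_j\|-\beta_j)$, which implies

$$s_{j-1}\le s_j+s^*\beta_j/\nu .$$

Since $(z_j-z_{j-1})^Tv_{j-1}\le0$, we have $\beta_j\le(z_j-z_{j-1})^T(e-v)/m$. These bounds telescope:

$$\sum_{j=1}^m\beta_j\le\frac{(z_m-z_0)^T(e-v)}m\le\frac{2\rho|e-v|}m .$$

Finally, $s_m\rho=y_m^Te\le\sqrt{2L}$. Combining these estimates with (22) for $j=0$, we obtain

$$y_{-1}^Tv\le s_0\|v\|\le\left(\frac{\sqrt{2L}}\rho+\frac{2\rho s^*|e-v|}{\nu m}\right)\|v\| .$$

The left side is the required upper limit, and $s^*$ and $\nu$ do not depend on $m$. Letting $m\to\infty$ completes the proof. ∎
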